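\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PHP}{\ensuremath{\mathrm{PHP}}}
\newcommand{\SA}{\ensuremath{\mathrm{SA}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\title{Sherali-Adams and the weak binary Pigeonhole Principle:\\ a tight size bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Sherali-Adams (\SA) size of the binary encoding of the Pigeonhole Principle, up to the constant in the exponent. For $n$ holes, $n$ a power of $2$, and any number $m>n$ of pigeons, the size is $2^{\Theta(n)}$, with constants independent of $m$. Neither the rank nor the coefficients of a refutation are restricted. This improves the lower bound $e^{n/(32\log^2 n)}$ of Dantchev, Ghani and Martin. The same tight bound follows for Resolution, improving on $2^{\Omega(n/\log n)}$. In place of random restrictions we use a dimension count over a free product of cyclic groups, from which we build a valuation adapted to the coefficients of the refutation.
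\end{abstract}

\section{Introduction}

An unsatisfiable CNF formula can be refuted by writing its clauses as linear inequalities and strengthening these until they have no real solution. The method of Sherali and Adams \cite{SA90} does this by multiplying the inequalities by conjunctions of literals. The resulting refutation system, \SA\ \cite{Dan07}, simulates Resolution and can also carry out some counting arguments.

How well it counts depends on the encoding. The Pigeonhole Principle $\PHP^m_n$, taken as a contradiction, says that $m>n$ pigeons sit in $n$ holes with no two together. Its \emph{unary} encoding has a variable for each pigeon and hole, and has \SA\ refutations of polynomial size \cite{Rho07}. Its \emph{binary} encoding names the hole of each pigeon with $\log n$ bits. Dantchev, Ghani and Martin \cite{DGhM} proved that the binary $\PHP^{n+1}_n$ needs \SA\ size $2^{\Omega(n)}$, and there is a matching upper bound \cite{DGGM}.

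The \emph{weak} principle, in which $m$ may be arbitrarily large, is less well understood. Extra pigeons can shorten refutations considerably. With enough of them, the Resolution size of the unary encoding falls from $2^{\Theta(n)}$ to $2^{O(\sqrt{n\log n})}$ \cite{BP97}. For the weak binary principle, the lower bounds are $e^{n/(32\log^2n)}$ in \SA\ \cite{DGhM} and $2^{\Omega(n/\log n)}$ in Resolution \cite{DGaM,DGGM}. Both leave room for refutations of size $2^{o(n)}$.

In this paper we prove that there are no such refutations. For $n$ a power of $2$ and every $m>n$, the binary $\PHP^m_n$ has size $2^{\Theta(n)}$ in \SA\ (Corollary~\ref{cor:sa}) and in Resolution (Corollary~\ref{cor:res}), with constants independent of $m$. Table~\ref{tab} compares the bounds. The property of the encoding that we use is that each literal excludes half of the holes. The \SA\ lower bound therefore survives, for example, the addition of a variable for every parity of the bits of a pigeon.

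The logarithmic losses in the earlier bounds come from random restrictions. Fixing $t$ random bits of each pigeon falsifies a given literal with probability only $t/(2\log n)$. When $m$ is large, it also leaves a copy of the principle with just $n/2^t$ holes. We proceed differently, in three steps.

In Section~\ref{sec:measure} we measure how much room remains when a set of partial assignments is forbidden. Forbidding the wide terms of a small refutation leaves a constant amount. In Section~\ref{sec:valuation} we turn the remaining room into a valuation. It vanishes exactly on collisions and on the forbidden assignments, and it is non-negative up to an exponentially small error. Such an error could still be fatal, since the coefficients of a refutation are unbounded. In Section~\ref{sec:main} we therefore go through the narrow terms in decreasing order of their coefficients, forbidding each in turn, until one of them removes a noticeable amount of room. We condition on that term. The terms before it then have value exactly zero, and its own contribution outweighs the errors from the terms after it.

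\subsection{Related Work}

Resolution lower bounds for the unary principle with arbitrarily many pigeons are due to Raz \cite{Raz04} and Razborov \cite{Razb03}. Our first step takes its main idea from Razborov's pseudo-width method, which is developed further in \cite{dRNRS}. There, wide clauses become extra axioms, and partial matchings are counted by the dimension of a subspace of a tensor product. That idea is all one needs for Resolution. The additional work here is needed to obtain the non-negativity that \SA\ requires.

Dimension counts also supply the common multipliers of Braun \cite{Bra26} and Pang \cite{Pan26}, who prove lower bounds in Resolution over parities for the binary principle with $n+1$ and $O(n)$ pigeons, respectively. Garl\'ik et al.\ \cite{GGRT} prove \SA\ size lower bounds for a different weak principle, concerning matrix rank.

Almost non-negative valuations are used in \cite{dRPR} to bound the coefficient size of \SA\ refutations. Large coefficients are known to add power to low-degree \SA\ \cite{GHJ}. Section~\ref{sec:valuation} borrows two devices from other fields: estimating a series by sampling one of its terms (see \cite{RG15}), and proving a spectral gap by squaring the operator (as in \cite{Kna88}).

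\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
binary $\PHP^m_n$ & earlier lower bound & lower bound here & upper bound\\
\hline
\SA & $2^{\Omega(n/\log^2n)}$ \cite{DGhM} & $2^{\Omega(n)}$ (Corollary~\ref{cor:sa}) & $2^{O(n)}$ \cite{DGGM}\\
\hline
Resolution & $2^{\Omega(n/\log n)}$ \cite{DGGM} & $2^{\Omega(n)}$ (Corollary~\ref{cor:res}) & $2^{O(n)}$ \cite{DGGM}\\
\hline
\end{tabular}
\caption{Size bounds that hold for every $m>n$.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $[m]=\{1,\ldots,m\}$. Throughout, $n$ is a sufficiently large power of $2$ and $\Delta=3n/4$. All implied constants are absolute.

An \emph{assignment} is an element of $[n]^m$. A \emph{partial assignment} $a$ maps a set of pigeons $\dom a\subseteq[m]$ to holes, not necessarily injectively. We put $|a|=|\dom a|$ and write $[a]$ for the indicator function of the assignments that extend $a$.

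The binary $\PHP^m_n$ has a variable $P_{i,k}$ for the $k$th bit of the hole of pigeon $i$. Write $P^1=P$ and $P^0=\neg P$. For all pigeons $i\neq i'$ and every hole, with bits $h_1\ldots h_{\log n}$, there is a clause
\[
\textstyle\bigvee_k P_{i,k}^{1-h_k}\vee\bigvee_k P_{i',k}^{1-h_k}.
\]
More generally, we call a CNF a \emph{balanced encoding} of $\PHP^m_n$ if it meets two conditions. First, each variable belongs to one pigeon and is interpreted as a Boolean function of its hole, true for exactly $n/2$ holes. Second, any assignment that falsifies a clause sends two pigeons occurring in that clause to the same hole. The binary encoding is balanced and has width $2\log n$.

We take \SA\ as in \cite{DGhM}. There is a real variable $Z_D$, called a \emph{term}, for each conjunction $D$ of literals, with $Z_\emptyset=1$. For every $D$, every clause $l_1\vee\ldots\vee l_t$ and every literal $l$, there are constraints
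\[
\sum_{j=1}^t Z_{l_j\wedge D}\geq Z_D,\qquad Z_{l\wedge D}+Z_{\neg l\wedge D}=Z_D,\qquad 0\leq Z_{l\wedge D}\leq Z_D.
\]
A \emph{refutation} is a set of these constraints with no solution. Its \emph{size} is the number of constraints in it.

A \emph{box} is a non-empty set $B=B_1\times\cdots\times B_m\subseteq[n]^m$ in which each $B_i$ either is $[n]$ or has at most $n/2$ elements. In the latter case $B$ \emph{mentions} pigeon $i$. We identify a box with its indicator function. A box is \emph{colliding} if none of its members is injective on the pigeons it mentions. A \emph{box refutation} is an identity
\begin{equation}\label{eq:box}
1+\sum_B c_B B=0
\end{equation}
of functions on $[n]^m$, where the $c_B$ are real and $c_B\geq0$ unless $B$ is colliding.

\begin{lem}\label{lem:boxes}
If a balanced encoding of width $w$ has an \SA\ refutation of size $s$, then there is a box refutation with at most $w^2s$ boxes.
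\end{lem}

\begin{proof}
Write each constraint as an affine form that must be non-negative or zero. By Farkas' Lemma, some combination of the forms, with non-negative multipliers on the inequalities, equals $-1$. Replace each $Z_D$ by the indicator function of $D$, which is a box or zero. The equalities become zero, and each bounding inequality becomes a box or zero. A clause inequality becomes
\[
D\Big(\sum_j l_j-1\Big)=\sum_{i<j}D\,l_il_j\prod_{k<i}(1-l_k)\;-\;D\prod_k(1-l_k),
\]
as one sees by considering the first true literal. There are at most $w^2$ products on the right. Each is a box or zero, and the subtracted one is colliding or zero.
\end{proof}

Our valuations will come from vectors indexed by words. For $H\subseteq[n]$, let $\cH(H)$ be the real Hilbert space with an orthonormal basis $e_w$ indexed by the finite words $w$ over $H$. Let $o$ be the basis vector of the empty word. For a hole $h\in H$, let $W_h$ be the closed span of the vectors
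\[
\Delta^{-1/2}e_w-e_{hw}\qquad(w\text{ a word over }H).
\]

A vector $f\in\cH(H)^{\otimes m}$ is a function on $m$-tuples of words. The \emph{support} of a tuple is the set of pigeons whose word is non-empty. Let $f^R$ be the part of $f$ on tuples with support $R$, and let $f_0$ be the value of $f$ at the tuple of empty words. For $0<p<1$, we call $f$ \emph{$p$-light} if
\[
\sum_{R\subseteq[m]}p^{-|R|}\|f^R\|^2\leq1.
\]
We say that $f$ \emph{avoids} a partial assignment $c$, with values in $H$, if $f$ is orthogonal to the tensor product that has $W_{c(i)}$ in each factor $i\in\dom c$ and $\cH(H)$ in the other factors.

\section{Measuring sets of partial assignments}\label{sec:measure}

Let $G$ be a countable group and let $\delta_1\in\ell^2(G)$ be the indicator function of the identity. If $U\subseteq\ell^2(G)$ is a closed subspace invariant under right translations, and $P_U$ is its orthogonal projection, then its \emph{von Neumann dimension} is
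\[
\dim U=\ip{P_U\delta_1}{\delta_1}=\|P_U\delta_1\|^2\in[0,1].
\]
From the definition, this is monotone in $U$ and multiplicative under tensor products. We need one further standard property, which is a case of additivity \cite[Theorem 1.12]{Luck}. It passes from complex to real scalars by complexification.

\begin{fact}\label{fact:dim}
For closed right-invariant subspaces $U,V\subseteq\ell^2(G)$,
\[
\dim\overline{U+V}+\dim(U\cap V)=\dim U+\dim V.
\]
\end{fact}

Adding subspaces $V_1,\ldots,V_k$ to $U$ one at a time, we obtain
\begin{equation}\label{eq:submod}
\dim\overline{U+V_1+\cdots+V_k}-\dim U\leq\sum_j\big(\dim V_j-\dim(U\cap V_j)\big).
\end{equation}

Let $\Gamma$ be the free product of $n$ cyclic groups $\Gamma_1,\ldots,\Gamma_n$ of order $\Delta$, one for each hole, and take $G=\Gamma^m$. A partial assignment $c$ determines a subgroup of order $\Delta^{|c|}$, which has $\Gamma_{c(i)}$ in each coordinate $i\in\dom c$ and is trivial elsewhere. Let $U_c\subseteq\ell^2(G)$ consist of the functions invariant under left translation by this subgroup. The projection onto $U_c$ averages over the subgroup, so $\dim U_c=\Delta^{-|c|}$. Extending $c$ makes $U_c$ smaller.

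Fix $0<p<1$, and let $A\subseteq[m]$ contain each pigeon independently with probability $p$. Write $c_A$ for the restriction of $c$ to $A$. For a set $\cD$ of partial assignments, put
\[
U^A(\cD)=\overline{\sum_{c\in\cD}U_{c_A}},\qquad\psi(\cD)=1-\E_A\dim U^A(\cD).
\]
This is our measure of the room left by $\cD$. For a partial assignment $a$, we form $\cD|a$ by taking the members of $\cD$ that are compatible with $a$ and deleting the pigeons of $\dom a$ from them.

\begin{lem}\label{lem:measure}
The function $\psi$ has the following properties.
\begin{enumerate}
\item If $\cD$ contains the empty partial assignment, then $\psi(\cD)=0$.
\item Let $\cD$ be a union of sets $\prod_{i\in I_j}B_{j,i}$, where $I_j\subseteq[m]$ and each $B_{j,i}$ is a set of at most $n/2$ holes. Then $\psi(\cD)\geq1-\sum_j(1-p/3)^{|I_j|}$.
\item Let $\cA$ be a non-empty set of partial assignments with a common domain $I$. Then
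\[
\psi(\cD)-\psi(\cD\cup\cA)\leq(4/3)^{|I|}\max_{a\in\cA}\psi(\cD|a).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first part holds because $U_\emptyset=\ell^2(G)$.

For the second, the members of the $j$th set have at most $(n/2)^{|A\cap I_j|}$ distinct restrictions to $A$. By \eqref{eq:submod} with $U=0$, we have $\dim U^A(\cD)\leq\sum_j(2/3)^{|A\cap I_j|}$. Now take expectations.

For the third, fix $A$ and $a\in\cA$. We can write
\[
U_{a_A}=U'\otimes\ell^2(\Gamma^{[m]\setminus I}),\qquad U^A(\cD|a)=\ell^2(\Gamma^I)\otimes U''.
\]
The space $U'\otimes U''$ is the closed span of the $U_{(a\cup c)_A}$ with $c\in\cD$ compatible with $a$. It is therefore contained in $U^A(\cD)\cap U_{a_A}$, and so
\[
\dim U_{a_A}-\dim\big(U^A(\cD)\cap U_{a_A}\big)\leq\Delta^{-|A\cap I|}\big(1-\dim U^A(\cD|a)\big).
\]
Condition on $A\cap I$, and choose one $a\in\cA$ for each of the at most $n^{|A\cap I|}$ distinct restrictions $a_A$. The last bracket depends only on $A\setminus I$, so its conditional expectation is $\psi(\cD|a)$. The claim follows from \eqref{eq:submod}, since $n/\Delta=4/3$.
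\end{proof}

The next lemma is the only place where we use that the product is free.

\begin{lem}\label{lem:vector}
For every $\cD$ there is a $p$-light $f\in\cH([n])^{\otimes m}$ that avoids every member of $\cD$ and has $f_0=\psi(\cD)$.
\end{lem}

\begin{proof}
Let $\varphi_A$ be the projection of $\delta_1$ onto $U^A(\cD)^\perp$, and let $\varphi=\E_A\varphi_A$. Then $\varphi(1)=\psi(\cD)$. For $c\in\cD$ we have $U_c\subseteq U_{c_A}$ for all $A$, so $\varphi$ is orthogonal to $U_c$.

Let $\varphi^R$ be the part of $\varphi$ on group elements whose non-identity coordinates are exactly those in $R$, and define $\varphi_A^R$ likewise. The projection defining $\varphi_A$ acts only on the coordinates in $A$, so $\varphi_A^R=0$ unless $R\subseteq A$. By Cauchy-Schwarz, $\|\varphi^R\|^2\leq p^{|R|}\,\E_A\|\varphi_A^R\|^2$. Hence
\begin{equation}\label{eq:light}
\sum_R p^{-|R|}\|\varphi^R\|^2\leq\E_A\|\varphi_A\|^2\leq1.
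\end{equation}

It remains to pass from group elements to words. Call a word \emph{reduced} if consecutive letters differ. For a reduced word $u=h_1\ldots h_k$, let $z_u\in\ell^2(\Gamma)$ be $(-1)^k$ times the indicator function of
\[
\{\gamma_1\cdots\gamma_k:\gamma_j\in\Gamma_{h_j}\setminus\{1\}\}.
\]
By the normal form for free products, these sets are pairwise disjoint and $\|z_u\|^2=(\Delta-1)^k$. For an arbitrary word $w$ put $z_w=z_u$, where $u$ comes from $w$ by shortening each run of equal letters to one letter.

The difference $z_w-z_{hw}$ is invariant under left translation by $\Gamma_h$. Indeed, it is zero if $w$ starts with $h$. Otherwise it is, up to sign, the indicator function of a union of cosets $\Gamma_h\gamma$.

Define $Te_w=\Delta^{-|w|/2}z_w$. The numbers $\Delta^{-|w|}$, over all $w$ that shorten to a given $u$, sum to $(\Delta-1)^{-|u|}$. By Cauchy-Schwarz, $T$ extends to an operator from $\cH([n])$ to $\ell^2(\Gamma)$ of norm at most $1$. It sends $o$ to $\delta_1$, it sends $o^\perp$ into $\delta_1^\perp$, and it sends $W_h$ into the functions invariant under $\Gamma_h$. Therefore $f=(T^*)^{\otimes m}\varphi$ avoids every $c\in\cD$ and has $f_0=\varphi(1)$. Also $\|f^R\|\leq\|\varphi^R\|$, so $f$ is $p$-light by \eqref{eq:light}.
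\end{proof}

\section{The valuation}\label{sec:valuation}

In this section we fix a set $H\subseteq[n]$ of $q\geq15n/16$ holes and an integer $d$ with $1\leq d\leq10^{-7}n$. Put
\[
\cH=\cH(H),\qquad\eta=\Delta/q\in[3/4,4/5],\qquad K=2d\leq10^{-6}q.
\]
We write $uu'^*$ for the operator $\xi\mapsto\ip{u'}{\xi}u$. Let $O=oo^*$, and let $\Pi_h$ be the projection onto the words that start with $h$, so that $\sum_h\Pi_h=1-O$. Define an isometry $\sigma$ and an operator $\partial$ by
\[
\sigma e_w=q^{-1/2}\sum_{h\in H}e_{hw},\qquad\partial=\eta^{-1/2}\sigma^*-1.
\]
Then $\|\partial\|\leq3$ and
\[
\partial o=-o,\qquad\partial e_{hw}=\Delta^{-1/2}e_w-e_{hw}.
\]
In particular, the range of $\partial\Pi_h$ lies in $W_h$.

We call the factors of $\cH^{\otimes K}$ \emph{slots}. For an operator $T$ on $\cH$, we write $T_i$ for its action on slot $i$. A slot containing a word that starts with $h$ stands for a pigeon in hole $h$, and a slot containing the empty word is vacant. Let $\Lambda_{ij}$ be the projection onto the tuples whose words in slots $i$ and $j$ start with the same letter. The diagonal operator $\Lambda=\sum_{i<j}\Lambda_{ij}$ counts collisions.

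The valuation will be a bilinear form given by an operator on $\cH^{\otimes K}$. We first construct an operator $X$ for which the form is a sum of squares, but the equalities of \SA\ hold only approximately. We then correct it.

\subsection{An approximate solution}

Let $y$ be a random word over $H$. Its length is $\ell\geq2$ with probability $\pi_\ell=0.1\cdot0.9^{\ell-2}$, and its letters are independent and uniform. If $y$ has length $\ell$ and first letter $h$, put
\[
x(y)=\Delta^{1/2}e_h+\pi_\ell^{-1}\Delta^{\ell/2}e_y,\qquad\Phi(y)=\partial x(y).
\]
Note that $\Pi_hx(y)=x(y)$ and $\ip{o}{\Phi(y)}=1$.

For $J\subseteq[K]$, let $\mathbf y=(y_i)_{i\in J}$ be independent copies of $y$, of total length $t=t(\mathbf y)$. Put $x(\mathbf y)=\bigotimes_ix(y_i)$ and $\Phi(\mathbf y)=\bigotimes_i\Phi(y_i)$. Let $t_0=\lfloor q/50\rfloor$ and
\[
\omega(\mathbf y)=
\begin{cases}
\prod_{j=0}^{t-1}\frac{q}{q-j}&\text{if $t\leq t_0$ and all $t$ letters are distinct,}\\
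0&\text{otherwise.}
\end{cases}
\]
Weighting by $\omega$ amounts to drawing the letters without replacement, and $0\leq\omega(\mathbf y)\leq1.03^t$. Define
\[
X_J=\E\big[\omega(\mathbf y)\,x(\mathbf y)\Phi(\mathbf y)^*\big]\otimes O^{\otimes([K]\setminus J)},\qquad X=\sum_{J\subseteq[K]}X_J.
\]
By construction, $X$ commutes with permutations of the slots, and
\begin{equation}\label{eq:X}
\Lambda X=0,\qquad O_iX(1-O_i)=0\quad(i\in[K]).
\end{equation}

\begin{lem}\label{lem:approx}
We have $\|X\|\leq2^{O(K)}$. For every slot $i$, both $\|\partial_iXO_i\|$ and $\|O_i\partial_iX\|$ are at most $2^{O(K)}2^{-n/1000}$.
\end{lem}

\begin{proof}
We have $\E\,1.1^{|y|}=12.1$ and $(1.1\eta)^\ell/\pi_\ell\leq8.1$. Hence, for $u\in\cH$,
\[
\E\big[1.1^{|y|}\ip{x(y)}{u}^2\big]\leq2\cdot12.1\,\eta\sum_hu(h)^2+2\sum_{\ell\geq2}\frac{(1.1\eta)^\ell}{\pi_\ell}\sum_{|w|=\ell}u(w)^2\leq36\|u\|^2.
\]
Taking tensor powers, the operators $\E[1.1^tx(\mathbf y)x(\mathbf y)^*]$ and $\E[1.1^t\Phi(\mathbf y)\Phi(\mathbf y)^*]$ have norm $2^{O(K)}$.

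Suppose that $T(\mathbf y)$ acts on the slots outside $J$ and has norm at most $1.1^t$. For $\xi,\xi'\in\cH^{\otimes K}$,
\[
\big|\ip{\xi}{(x(\mathbf y)\Phi(\mathbf y)^*\otimes T(\mathbf y))\,\xi'}\big|\leq1.1^t\,\|(x(\mathbf y)^*\otimes1)\xi\|\,\|(\Phi(\mathbf y)^*\otimes1)\xi'\|.
\]
Taking expectations and applying Cauchy-Schwarz gives
\begin{equation}\label{eq:bessel}
\big\|\E[x(\mathbf y)\Phi(\mathbf y)^*\otimes T(\mathbf y)]\big\|\leq2^{O(K)}.
\end{equation}
This bounds each $X_J$, and hence $X$.

Now fix $i$ and a set $J$ not containing $i$. For $\mathbf y$ indexed by $J$, with $\omega(\mathbf y)\neq0$, let
\[
\zeta(\mathbf y)=\E_y\Big[\frac{\omega(\mathbf y,y)}{\omega(\mathbf y)}\,\Phi(y)\Big]-o.
\]
Since $\partial o=-o$ and $\ip{o}{\Phi(y)}=1$, we have
\begin{align*}
\partial_i(X_J+X_{J\cup\{i\}})O_i&=\E\big[\omega(\mathbf y)\,x(\mathbf y)\Phi(\mathbf y)^*\otimes\zeta(\mathbf y)o^*\big],\\
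O_i\partial_i(X_J+X_{J\cup\{i\}})&=\E\big[\omega(\mathbf y)\,x(\mathbf y)\Phi(\mathbf y)^*\otimes o\,\zeta(\mathbf y)^*\big],
\end{align*}
where the last factor is in slot $i$, and we have omitted the factors $O$ in the remaining slots.

To estimate $\zeta(\mathbf y)$, put $r=t_0-t$. For $0\leq\ell\leq r$, let $b_\ell=\Delta^{\ell/2}\,\E e_w$, where $w$ is uniform among the words of $\ell$ distinct letters not used in $\mathbf y$. Then $b_0=o$ and $\partial b_\ell=b_{\ell-1}-b_\ell$ for $\ell\geq1$. There are at least $(0.98q)^\ell$ such words, so $\|b_\ell\|\leq(\eta/0.98)^{\ell/2}\leq0.91^\ell$. If $r\geq1$, the sum telescopes:
\[
\zeta(\mathbf y)=\sum_{\ell=2}^r(\pi_\ell\,\partial b_1+\partial b_\ell)-o=-0.9^{r-1}(o-b_1)-b_r.
\]
If $r=0$, then $\zeta(\mathbf y)=-o$. In both cases $\|\zeta(\mathbf y)\|\leq4\cdot1.06^{-r}$. As $1.03\cdot1.06<1.1$,
\[
\omega(\mathbf y)\|\zeta(\mathbf y)\|\leq4\cdot1.06^{-t_0}\cdot1.1^t\leq4\cdot2^{-n/1000}\cdot1.1^t.
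\]
Apply \eqref{eq:bessel} and sum over $J$.
\end{proof}

\subsection{An exact solution}

Let $Q$ be the projection of $\cH$ onto $(\ker\partial)^\perp$, and let $Q'$ be the projection onto the span of $o$ and $\sigma o$. We need a formula for $Q$. Since $\sigma$ is an isometry, $\|(\sigma-\sqrt\eta)u\|=\|(1-\sqrt\eta\,\sigma)u\|$ for all $u$. Thus
\[
\Theta=(\sigma-\sqrt\eta)(1-\sqrt\eta\,\sigma)^{-1}
\]
is an isometry. Its adjoint can be written in two ways:
\begin{equation}\label{eq:theta}
\Theta^*=\sqrt\eta\,(1-\sqrt\eta\,\sigma^*)^{-1}\partial=-\sqrt\eta+Y\sigma^*,
\end{equation}
where $Y=(1-\eta)(1-\sqrt\eta\,\sigma^*)^{-1}$ has norm at most $2$. The first expression shows that $\ker\Theta^*=\ker\partial$. Hence $Q=\Theta\Theta^*$ and
\begin{equation}\label{eq:Q}
\|Qu\|=\|\Theta^*u\|\leq9\|\partial u\|.
\end{equation}

\begin{lem}\label{lem:gap}
Fix $R\subseteq[K]$. Let $\widetilde Q_i=Q'_i$ for $i\in R$ and $\widetilde Q_i=Q_i$ for $i\notin R$. Let $F_R$ be the projection onto the common kernel of $\Lambda,\widetilde Q_1,\ldots,\widetilde Q_K$. If $\Lambda\xi=0$, then
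\[
\|\xi-F_R\xi\|\leq6K\sum_i\|\widetilde Q_i\xi\|.
\]
\end{lem}

\begin{proof}
Let $P=\prod_i(1-\widetilde Q_i)$. The main step is to show that
\begin{equation}\label{eq:gap}
\|P\Lambda\phi\|^2\geq\tfrac1{50}\ip{\phi}{\Lambda\phi}\qquad\text{whenever }P\phi=\phi.
\end{equation}
For a pair $e$ of slots, $\Lambda_e\phi$ is annihilated by every $\widetilde Q_k$ with $k\notin e$. So for pairs $e,e'$,
\[
\ip{\Lambda_e\phi}{P\Lambda_{e'}\phi}=\Big\langle\Lambda_e\phi,\prod_{k\in e\cap e'}(1-\widetilde Q_k)\,\Lambda_{e'}\phi\Big\rangle.
\]
Expand the product and sum over $e,e'$. Writing $\Lambda^{(j)}=\sum_{i\neq j}\Lambda_{ij}$, we get
\begin{equation}\label{eq:square}
\|P\Lambda\phi\|^2=\|\Lambda\phi\|^2-\sum_j\|\widetilde Q_j\Lambda^{(j)}\phi\|^2+\sum_{i<j}\|\widetilde Q_i\widetilde Q_j\Lambda_{ij}\phi\|^2.
\end{equation}
Put $\eta_j=0$ for $j\in R$ and $\eta_j=\eta$ otherwise, and let $\kappa=1/200$. We bound the two sums in turn.

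Fix the words in all slots other than $j$. The corresponding part of $\Lambda^{(j)}\phi$ is a vector $u\in\cH$ that uses only non-empty words, with fewer than $K$ different first letters. Therefore $\|\sigma^*u\|\leq\sqrt{K/q}\,\|u\|\leq10^{-3}\|u\|$. It follows that $\|Q'u\|\leq10^{-3}\|u\|$ and, by \eqref{eq:theta}, that $\|Qu\|\leq(\sqrt\eta+2\cdot10^{-3})\|u\|$. Summing over the fixed words,
\[
\|\widetilde Q_j\Lambda^{(j)}\phi\|^2\leq(\eta_j+\kappa)\|\Lambda^{(j)}\phi\|^2.
\]

Next let $u=\Lambda_{ij}\phi$. In each tuple that $u$ uses, the first letter in slot $i$ determines that in slot $j$, and conversely. So $\|\sigma_i^*u\|=\|\sigma_j^*u\|=q^{-1/2}\|u\|$. By \eqref{eq:theta},
\[
\|Q_iQ_ju\|=\|\Theta_i^*\Theta_j^*u\|\geq(\eta-8q^{-1/2})\|u\|.
\]
As $n$ is large, this gives
\[
\|\widetilde Q_i\widetilde Q_j\Lambda_{ij}\phi\|^2\geq(\eta_i\eta_j-\kappa)\|\Lambda_{ij}\phi\|^2
\]
when $i,j\notin R$. If $i$ or $j$ lies in $R$, the same inequality is trivial.

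Thus \eqref{eq:square} is at least $\ip{\phi}{M\phi}$ for the diagonal operator
\[
M=\Lambda^2-\sum_j(\eta_j+\kappa)(\Lambda^{(j)})^2+\sum_{i<j}(\eta_i\eta_j-\kappa)\Lambda_{ij}.
\]
Consider a tuple of words and a colliding pair $\{i,j\}$ in it, whose common first letter starts exactly $k\geq2$ of the words. On this tuple $\Lambda\geq\binom k2$ and $\Lambda^{(i)}=\Lambda^{(j)}=k-1$. The entry of $M$ is therefore at least the sum, over all colliding pairs, of
\[
\binom k2-(\eta_i+\eta_j+2\kappa)(k-1)+\eta_i\eta_j-\kappa.
\]
At $k=2$ this equals $(1-\eta_i)(1-\eta_j)-3\kappa\geq1/50$. It increases with $k$, because $\eta_i+\eta_j+2\kappa<2$. Hence $M\geq\Lambda/50$, which proves \eqref{eq:gap}.

By \eqref{eq:gap}, the positive operator $P\Lambda P$ satisfies $(P\Lambda P)^2\geq P\Lambda P/50$, so it has no spectrum in $(0,1/50)$. Its kernel within the range of $P$ is the range of $F_R$. Now let $\Lambda\xi=0$. Since $F_RP=F_R$,
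\[
\tfrac1{50}\|P\xi-F_R\xi\|^2\leq\ip{P\xi}{\Lambda P\xi}=\ip{\xi-P\xi}{\Lambda(\xi-P\xi)}\leq\tfrac{K^2}2\|\xi-P\xi\|^2.
\]
Hence $\|\xi-F_R\xi\|\leq(1+5K)\|\xi-P\xi\|$. Finally, $\|\xi-P\xi\|\leq\sum_i\|\widetilde Q_i\xi\|$.
\end{proof}

\begin{lem}\label{lem:exact}
There is an operator $\widehat X$ on $\cH^{\otimes K}$, with $\|\widehat X-X\|\leq2^{O(K)}2^{-n/1000}$, that commutes with permutations of the slots and satisfies, for all $i$,
\[
\Lambda\widehat X=0,\qquad\partial_i\widehat XO_i=0,\qquad O_i\partial_i\widehat X=0,\qquad O_i\widehat X(1-O_i)=0.
\]
\end{lem}

\begin{proof}
For $R\subseteq[K]$ let $O^R=\prod_{i\in R}(1-O_i)\prod_{i\notin R}O_i$. These projections sum to the identity. Put
\[
\widehat X=\sum_RF_RXO^R.
\]
This commutes with permutations of the slots, and $\Lambda\widehat X=0$. For $i\notin R$ we have $\partial_iF_R=0$. For $i\in R$ we have $O_iF_R=O_i\sigma_i^*F_R=0$, and so $O_i\partial_iF_R=0$. The other three identities follow.

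For the norm bound, by \eqref{eq:X} we may apply Lemma~\ref{lem:gap} to any vector in the range of $XO^R$. If $i\notin R$, then $\|Q_iXO^R\|\leq9\|\partial_iXO_i\|$ by \eqref{eq:Q}. If $i\in R$, then $O_iXO^R=0$ by \eqref{eq:X}, so
\[
\|Q_i'XO^R\|=\|O_i\sigma_i^*XO^R\|=\sqrt\eta\,\|O_i\partial_iXO^R\|\leq\|O_i\partial_iX\|.
\]
Use Lemma~\ref{lem:approx} and sum over $i$ and $R$.
\end{proof}

\subsection{From vectors to valuations}

In this subsection partial assignments take their values in $H$, and $[a]$ is a function on $H^m$.

\begin{lem}\label{lem:valuation}
There is an absolute constant $C\geq1$ with the following property. Let $f\in\cH^{\otimes m}$ be $p$-light, and put $\epsilon=C^d(p^{d/2}+2^{-n/1000})$. Then there is a linear functional $v$, on the span of the $[a]$ with $|a|\leq d$, such that:
\begin{enumerate}
\item $v([a])=0$ if $a$ is not injective, or if $a$ extends a partial assignment that $f$ avoids;
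\item $v(B)\geq-\epsilon$ for every $\{0,1\}$-valued function $B$ that depends on at most $d$ pigeons;
\item $v(1)\geq f_0^2-\epsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c$ be a partial assignment with domain $J$, where $|J|\leq K$. Identify the pigeons of $J$ with distinct slots, and let $\iota:\cH^{\otimes J}\to\cH^{\otimes K}$ fill the other slots with $o$. Define an operator on $\cH^{\otimes J}$ by
\[
\nu(c)=\iota^*\Big(\prod_{j\in J}(\partial\Pi_{c(j)})_j\Big)\widehat X\iota.
\]
By symmetry, this does not depend on the choice of slots. Its range lies in $\bigotimes_jW_{c(j)}$. It is zero when $c$ is not injective, because $\Lambda\widehat X=0$.

Suppose that $|J|<K$ and $i\notin J$, and let $\nu^+=\sum_h\nu(c\cup\{i\mapsto h\})$. We have $\sum_h\partial\Pi_h=\partial+O$. By Lemma~\ref{lem:exact}, multiplying $(\partial+O)_i\widehat X$ by $O_i$ on either side gives $O_i\widehat XO_i$. Consequently
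\begin{equation}\label{eq:split}
\nu^+=\nu(c)\otimes O+(1-O_i)\,\nu^+(1-O_i).
\end{equation}

Let $g=\sum_{|R|\leq d}f^R$. Since $f$ is $p$-light, $\|f\|,\|g\|\leq1$ and $\|f-g\|\leq p^{d/2}$. For disjoint sets of pigeons $I$ and $R$, let $f_{I,R}\in\cH^{\otimes(I\cup R)}$ be the part of $f$ on the tuples whose support outside $I$ is exactly $R$. Define $g_{I,R}$ in the same way. For $a$ with domain $I$ and $|I|\leq d$, put
\begin{equation}\label{eq:v}
v(a)=\sum_{\substack{R\subseteq[m]\setminus I\\|R|\leq d}}\ \sum_{b:R\to H}\ip{f_{I,R}}{\nu(a\cup b)\,g_{I,R}}.
\end{equation}

We first check that these numbers define a linear functional. Let $|I|<d$ and $i\notin I\cup R$. Then $f_{I\cup\{i\},R}=f_{I,R}\otimes o+f_{I,R\cup\{i\}}$, and likewise for $g$. Applying \eqref{eq:split} with $c=a\cup b$ gives
\[
\ip{f_{I\cup\{i\},R}}{\nu^+g_{I\cup\{i\},R}}=\ip{f_{I,R}}{\nu(a\cup b)\,g_{I,R}}+\ip{f_{I,R\cup\{i\}}}{\nu^+g_{I,R\cup\{i\}}}.
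\]
Sum this over $R$ and $b$. The first terms on the right give the summands of \eqref{eq:v} whose set omits $i$. The second terms give those whose set contains $i$, since $g_{I,R\cup\{i\}}=0$ when $|R|=d$. Therefore
\begin{equation}\label{eq:consistent}
\sum_{h\in H}v(a\cup\{i\mapsto h\})=v(a).
\end{equation}
Fix $h_0\in H$. The $[a]$ in which $a$ does not use $h_0$ form a basis of our span, and we set $v([a])=v(a)$ on this basis. By \eqref{eq:consistent} and induction on the number of pigeons sent to $h_0$, the same equation holds for all $a$.

If $a$ is not injective, then every $\nu(a\cup b)$ is zero. If $a$ extends a partial assignment that $f$ avoids, then $f_{I,R}$ is orthogonal to the range of $\nu(a\cup b)$. This proves the first part.

For the other parts, write $B=\sum_{a\in\cA}[a]$, where the members of $\cA$ have a common domain $I$ of size at most $d$. Then
\[
v(B)=\sum_R\ip{f_{I,R}}{\iota^*\partial^{\otimes(I\cup R)}\,\Pi_{\cA,R}\,\widehat X\iota\,g_{I,R}}.
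\]
Here $\Pi_{\cA,R}$ projects onto the tuples whose words on $I\cup R$ are non-empty and whose first letters on $I$ form a member of $\cA$. Replace $\widehat X$ by $X$, and then $f$ by $g$. For fixed $I$, different sets $R$ select disjoint sets of tuples. By Cauchy-Schwarz over $R$, the total change is at most
\[
3^K\big(\|\widehat X-X\|\,\|f\|\,\|g\|+\|X\|\,\|f-g\|\,\|g\|\big).
\]
By Lemmas~\ref{lem:approx} and~\ref{lem:exact}, this is at most $\epsilon$ for a suitable absolute constant $C$.

After the replacement, only the summand $X_{I\cup R}$ of $X$ contributes to the term indexed by $R$, because $\Pi_ho=0$ and $\ip{o}{x(y)}=0$. That term is
\[
\E\Big[\omega(\mathbf y)\cdot\mathbf 1[\text{the first letters of $\mathbf y$ on $I$ form a member of $\cA$}]\cdot\ip{g_{I,R}}{\Phi(\mathbf y)}^2\Big]\geq0,
\]
where $\mathbf y$ is indexed by $I\cup R$. This proves the second part. For $B=1$ take $I=\emptyset$. The term with $R=\emptyset$ is then $f_0^2$, which proves the third part.
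\end{proof}

\section{The lower bound for the weak binary Pigeonhole Principle}\label{sec:main}

We now combine the measure with the valuation.

\begin{thm}\label{thm:main}
There is an absolute constant $\gamma>0$ such that, for every sufficiently large power of two $n$ and every $m>n$, any box refutation has at least $2^{\gamma n}$ boxes.
\end{thm}

\begin{proof}
Take $C$ from Lemma~\ref{lem:valuation} and set $p=(20C)^{-2}$. Choose a constant $0<\beta\leq10^{-7}$ with $(20C)^\beta\leq2^{1/1000}$, and let $d=\lfloor\beta n\rfloor$. The error in Lemma~\ref{lem:valuation} then satisfies $\epsilon\leq2\cdot20^{-d}$.

Regard the constant in \eqref{eq:box} as one more box, with coefficient $1$, and let $N$ be the resulting number of boxes. It suffices to derive a contradiction from
\begin{equation}\label{eq:small}
N\leq\tfrac12(1-p/6)^{-d}.
\end{equation}
Note that \eqref{eq:small} implies $2N\leq2^d$. Call a box \emph{narrow} if it mentions at most $d$ pigeons, and \emph{wide} otherwise.

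\medskip\noindent\emph{The wide boxes.}
For an assignment $\alpha$ and a wide box $B$, let $I_B=\{i:\alpha_i\notin B_i\}$. If $\alpha$ is uniformly random, the pigeons mentioned by $B$ lie in $I_B$ independently, each with probability at least $1/2$. So $\E(1-p/3)^{|I_B|}\leq(1-p/6)^d$. By \eqref{eq:small}, we can fix $\alpha$ with
\[
\sum_{B\text{ wide}}(1-p/3)^{|I_B|}\leq\tfrac12.
\]
Let $\cD_0$ be the union of the sets $\prod_{i\in I_B}B_i$ over all wide $B$. By Lemma~\ref{lem:measure}, $\psi(\cD_0)\geq1/2$.

The functions $[b]$, where $b(i)\neq\alpha_i$ for all $i\in\dom b$, form a basis of the functions on $[n]^m$. Apply to \eqref{eq:box} the linear map that keeps the basis elements with $|b|\leq d$ and sends the others to zero. This leaves the narrow boxes unchanged. A wide box expands as
\[
B=\prod_{i\in I_B}\Big(\sum_{h\in B_i}[i\mapsto h]\Big)\prod_{i\notin I_B}\Big(1-\sum_{h\notin B_i}[i\mapsto h]\Big),
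\]
so every $b$ in its expansion extends a member of $\cD_0$. We obtain an identity
\begin{equation}\label{eq:narrow}
\sum_{B\text{ narrow}}c_BB+\sum_bc'_b[b]=0,
\end{equation}
in which each $b$ has $|b|\leq d$ and extends a member of $\cD_0$.

\medskip\noindent\emph{The choice of a narrow box.}
List the narrow boxes that are not colliding as $B^1,B^2,\ldots$, so that their coefficients satisfy $c_1\geq c_2\geq\cdots\geq0$. Let $\cA_k$ consist of the injective partial assignments that are defined exactly on the pigeons mentioned by $B^k$ and are consistent with $B^k$. This set is non-empty. Put $\cD_k=\cD_{k-1}\cup\cA_k$.

The constant box occurs in the list, say as $B^{k_0}$. Then $\cD_{k_0}$ contains the empty partial assignment, and so $\psi(\cD_{k_0})=0$. Hence there is $j\leq k_0$ with
\[
\psi(\cD_{j-1})-\psi(\cD_j)\geq\frac1{2N}\geq2^{-d}.
\]
We have $c_j\geq c_{k_0}=1$. By Lemma~\ref{lem:measure}, some $a\in\cA_j$ satisfies
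\[
\psi(\cD_{j-1}|a)\geq(3/8)^d.
\]

Let $H$ be the set of holes not used by $a$, so that $|H|\geq n-d\geq15n/16$. Apply Lemma~\ref{lem:vector} to $\cD_{j-1}|a$, and restrict the resulting vector to tuples of words over $H$. This gives a $p$-light $f\in\cH(H)^{\otimes m}$, with $f_0\geq(3/8)^d$, that avoids every member of $\cD_{j-1}|a$ with values in $H$. Let $v$ be the functional that Lemma~\ref{lem:valuation} provides for $f$.

\medskip\noindent\emph{The contradiction.}
For a function $F$ on $[n]^m$, let $F|a$ be the function on $H^m$ that overwrites the coordinates in $\dom a$ by $a$ and then evaluates $F$. We apply $F\mapsto v(F|a)$ to \eqref{eq:narrow}.

Suppose that $|b|\leq d$, and that $b$ either is not injective or extends a member of $\cD_{j-1}$. We claim that $v([b]|a)=0$. We may assume that $[b]|a\neq0$. Then $b$ is compatible with $a$, its part $b'$ outside $\dom a$ has values in $H$, and $[b]|a=[b']$. If $b$ is not injective, then neither is $b'$, because $a$ is injective and uses no hole of $H$. If $b$ extends a member of $\cD_{j-1}$, then $b'$ extends a member of $\cD_{j-1}|a$. In either case the claim follows from Lemma~\ref{lem:valuation}.

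The claim disposes of the second sum in \eqref{eq:narrow}. Expanding each narrow box over the pigeons it mentions, we see that it also disposes of the colliding boxes and of $B^1,\ldots,B^{j-1}$. Finally, $B^j|a=1$. What remains is
\[
0=c_jv(1)+\sum_{k>j}c_kv(B^k|a)\geq c_j\big(f_0^2-N\epsilon\big)\geq c_j\big((9/64)^d-10^{-d}\big)>0.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:sa}
Let $n$ be a sufficiently large power of two and let $m>n$. Any \SA\ refutation of a balanced encoding of $\PHP^m_n$ of width $w$ has size at least $2^{\gamma n}/w^2$. The binary $\PHP^m_n$ has \SA\ size $2^{\Theta(n)}$, and each of its \SA\ refutations contains $2^{\Omega(n)}$ terms, with constants independent of $m$.
\end{cor}

\begin{proof}
The lower bounds on size follow from Lemma~\ref{lem:boxes} and Theorem~\ref{thm:main}. By Helly's Theorem, a refutation with $t$ terms contains a refutation of size at most $t+1$, which gives the bound on terms. The binary $\PHP^{n+1}_n$ has \SA\ size $2^{O(n)}$ \cite[Corollary 6.6]{DGGM}, and it is a subformula of the binary $\PHP^m_n$.
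\end{proof}

\begin{cor}\label{cor:res}
For $n$ a sufficiently large power of two and $m>n$, the smallest Resolution refutation of the binary $\PHP^m_n$ has $2^{\Theta(n)}$ clauses, with constants independent of $m$.
\end{cor}

\begin{proof}
There are treelike refutations of size $2^{O(n)}$ \cite[Theorem 5.9]{DGGM}. For the lower bound we spell out the usual simulation, to show that it loses no factor depending on $m$.

Take a refutation with $s$ clauses and, without loss of generality, no weakening. Every literal in it comes from one of at most $s$ axioms, so its width is at most $2s\log n$. For a clause $E$, let $\overline E$ be the indicator function of the assignments that falsify it. If $E$ is the resolvent on $P$ of $E_1\ni P$ and $E_2\ni\neg P$, then
\[
\overline{E_1}+\overline{E_2}-\overline E=\big(\overline{E_1}-\overline E\,(1-P)\big)+\big(\overline{E_2}-\overline E\,P\big).
\]
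Each bracket is a conjunction minus an extension of it. Adding the extra literals one at a time writes the bracket as a sum of $O(s\log n)$ boxes. Sum these identities, weighting each by the number of paths from $E$ to the empty clause. The left side becomes $-1$ plus a combination of the colliding boxes of the axioms. This is a box refutation with $O(s^2\log n)$ boxes, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}

In the binary encoding, extra pigeons save at most a constant factor in the exponent, both in \SA\ and in Resolution. The lower bound of \cite{DGhM} for $n+1$ pigeons thus holds, with a smaller constant, for any number of them. It does not extend to \SA+Squares, where the binary principle has refutations of size polynomial in $n$ \cite[Theorem 8.1]{DGGM}.

Our constant $\gamma$ is very small, and we have not tried to optimise it. We do not know the true constant in the exponent, even for $m=n+1$, or how it depends on $m$.

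\end{document}
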